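# Necessary and Sufficient Conditions on Bipartite Consensus of Weakly Connected Matrix-weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For signed matrix-weighted networks without a spanning tree of definite edges, the known structural conditions for bipartite consensus are either only necessary or only sufficient. This paper gives exact ones. We first obtain a sufficient condition, built from sums and intersections of the null spaces of the weights, that allows semidefinite paths to overlap freely. It is also necessary whenever the signed graph is series-parallel after its definite trees are contracted. On every other signed graph, in dimension at least four, no condition of this kind is exact. For arbitrary topologies we then give a rank inequality that is necessary for all weights and sufficient for almost all, and we construct suitable weights. Along the way, an earlier sufficient condition is corrected and freed of two hypotheses.

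**Index Terms.** Bipartite consensus, matrix-weighted networks, weak connectivity, series-parallel matroids.

## 1. Introduction

Consensus protocols let a group of agents coordinate through local exchanges alone [1]. When the states are vectors, neighbors may be coupled by matrices, as in oscillator arrays [2] and bearing-based localization [3]. A singular weight transmits only part of a relative state, so connectivity no longer guarantees agreement [4].

With antagonistic interactions, the natural objective is bipartite consensus, in which two groups of agents converge to opposite values [5]. On matrix-weighted networks it corresponds to a particular form of the Laplacian null space [6], and it requires a unique nontrivial balancing set [7]. Networks with a spanning tree of definite edges are well understood [7], [8]. The remaining ones are called weakly connected.

Wang, Shao, Tan and Li [9] divide a weakly connected network into continents, which are spanned by definite trees, and semidefinite paths between them. Their Theorem 3.8 asserts bipartite consensus under uniqueness of the balancing set and four further conditions, one of which forbids the paths to share nodes. For unsigned networks, sufficient conditions have also been derived from ear decompositions [10] and from a Warshall-type algorithm [11]. The recent work [12] refines the edge null spaces iteratively along paths, and obtains a converse under additional assumptions.

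This work determines how far such conditions can reach, and what replaces them elsewhere.

- Theorem 3.5 gives a sufficient condition on every topology, which is necessary and sufficient when the skeleton of the network is series-parallel. These are precisely the skeletons on which sums and intersections of null spaces can decide bipartite consensus in all dimensions.
- Corollary 3.6 removes the uniqueness and node-independence hypotheses of [9, Theorem 3.8] and replaces its fourth condition. A replacement is needed, because Example 4.1 shows that the theorem fails as stated.
- Theorem 3.7 characterizes, for any topology and any weights on the continents, the ranks of the semidefinite edges that permit bipartite consensus.

Section 2 fixes the model and the tools. The results are stated in Section 3 and illustrated in Section 4, and Section 5 concludes. The two theorems are proved in the Appendix.

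## 2. Preliminaries and Problem Formulation

### A. Notations

The standard basis of $\mathbb R^n$ is $\varepsilon_1,\dots,\varepsilon_n$. Subspaces of $\mathbb R^d$ are *independent* if their sum is direct, and an empty intersection of subspaces means $\mathbb R^d$. For a subspace $W$ and $\sigma\in\mathbb R^n$, put $W\sigma^T=\{w\sigma^T:w\in W\}$. "Almost all" refers to Lebesgue measure.

### B. Graph Theory

(**Graph**) A signed graph $\Sigma$ is a connected simple graph on $n\ge2$ agents, with edge set $\mathcal E$ and signs $s_e=\pm1$. A *weighting* assigns to each edge a nonzero symmetric $A_e\in\mathbb R^{d\times d}$ with $|A_e|:=s_eA_e\succeq0$. Write $N_e=\mathbf{null}(A_e)$. The edge is *definite* if $N_e=\{0\}$, and the network is *weakly connected* if the definite edges contain no spanning tree. For $e=ij$, oriented arbitrarily, let $h_e=\varepsilon_i-s_e\varepsilon_j$.

(**Path**) The null space of a path $P$ is $\mathbf{null}(P)=\sum_{e\in P}N_e$. We call $P$ *independent* if this sum is direct.

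(**Matroid**) Terminology follows [13]. We call a matroid *series-parallel* if it has no minor isomorphic to $U_{2,4}$ (four pairwise nonparallel vectors in a plane) or $M(K_4)$. The cycle matroid of a graph is series-parallel exactly when the graph has no $K_4$ minor.

**Definition 2.1 (Nontrivial Balancing Set [7]).** A *bipartition* is a vector $\sigma\in\{\pm1\}^n$, taken up to a global sign. For $e=ij$ put $\pi_e=s_e\sigma_i\sigma_j$, and let
$$F_\sigma=\{e:\pi_e=-1\},\qquad W_\sigma=\bigcap_{e\in F_\sigma}N_e .$$
The set $F_\sigma$ is a *nontrivial balancing set* (NBS) if $W_\sigma\neq\{0\}$.

Given $\sigma$, we write $g_i=\sigma_i\varepsilon_i$, so that $h_e=\pm(g_i-\pi_eg_j)$. A path is *even* or *odd* according as $\pi(P)=\prod_{e\in P}\pi_e$ is $1$ or $-1$. Each spanning tree is disjoint from $F_\sigma$ for exactly one $\sigma$, the bipartition *induced* by the tree. The vectors $h_e$ of that tree span $\sigma^\perp$.

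### C. Problem Statement

Agent $i$ has state $x_i\in\mathbb R^d$ and follows
$$\dot x_i=-\sum_{j:\,ij\in\mathcal E}|A_{ij}|\,(x_i-s_{ij}x_j).\tag{1}$$
In stacked form this reads $\dot x=-Lx$. We identify $x$ with the matrix $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$.

**Definition 2.2 (Bipartite Consensus).** The network achieves *bipartite consensus* if there is a bipartition $\sigma$ such that every solution converges to a matrix $v\sigma^T$, with $v\ne0$ for almost all initial values.

For one numerical instance, this can be checked by computing $\mathbf{null}(L)$. As in [9], the aim is to find conditions on the graph and the individual weights that explain the outcome and guide design.

### D. Network Properties

The following facts are essentially those of [6], [7].

**Lemma 2.3.** *We have*
$$\mathbf{null}(L)=\{X: Xh_e\in N_e\text{ for all }e\in\mathcal E\}.\tag{2}$$
*Bipartite consensus with bipartition $\sigma$ holds if and only if $\{0\}\ne\mathbf{null}(L)\subseteq\mathbb R^d\sigma^T$. In that case $\mathbf{null}(L)=W_\sigma\sigma^T$, the set $F_\sigma$ is the only NBS, and $\mathcal E\setminus F_\sigma$ contains a spanning tree.*

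*Proof.* The identity $x^TLx=\sum_e(Xh_e)^T|A_e|(Xh_e)$ gives (2) and $L\succeq0$. Thus $x(t)$ converges to the orthogonal projection of $x(0)$ onto $\mathbf{null}(L)$, which proves the equivalence.

For any bipartition $\tau$, the number $\tau^Th_e$ is $\pm2$ on $F_\tau$ and $0$ elsewhere. So $v\tau^T\in\mathbf{null}(L)$ if and only if $v\in W_\tau$. This gives the form of the null space and the uniqueness.

If deleting $F_\sigma$ disconnects the graph, take $0\neq w\in W_\sigma$ and set $x_i=\sigma_iw$ on one component and $x_i=0$ elsewhere. This is an equilibrium outside $\mathbb R^d\sigma^T$. ∎

We use two classical results.

**Proposition 2.4** (Brylawski [14]; see also [13]). *Every nonempty series-parallel matroid has a loop, a coloop, a two-element circuit or a two-element cocircuit.*

**Proposition 2.5** (Edmonds [15]). *For two matroids on a finite set $\Omega$ with rank functions $\rho_1,\rho_2$, a largest common independent set has size $\min_{S\subseteq\Omega}\big(\rho_1(S)+\rho_2(\Omega\setminus S)\big)$. One can be found with polynomially many independence tests.*

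## 3. Main Results

We first contract the definite part of the network. We then treat given weights, and finally weights of prescribed ranks.

### A. Continents

**Definition 3.1 (Continent, after [9]).** The *continents* $K_1,\dots,K_\lambda$ are the subgraphs induced by the components of the graph of definite edges. A continent is *proper* if it has at least two agents. An edge between different continents is a *link*. Given $\sigma$, let $U_l$ be the intersection of the $N_e$ over the edges of $F_\sigma$ inside $K_l$.

**Definition 3.2 (Skeleton).** For a forest $T$ of $\Sigma$, let $H_T=\operatorname{span}\{h_e:e\in T\}$. The *skeleton* of $(\Sigma,T)$ is the matroid represented by the images of the $h_e$, $e\notin T$, in $\mathbb R^n/H_T$.

The intended $T$ consists of a definite spanning tree of each continent. If an NBS lies inside the continents, the skeleton can then be read off a graph. Shrink each continent to a node, and join one extra node to every continent containing an edge of the NBS. The skeleton is series-parallel exactly when this graph has no $K_4$ minor, however dense the continents are.

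### B. Continents Connected with Nested Paths

Null spaces add in series and intersect in parallel. These rules go back to Anderson and Duffin [16], and they are iterated on differences $x_i-x_j$ in [11], [12]. We apply them to arbitrary linear combinations of the states.

**Definition 3.3 (Nested Path).** The *nested paths* form the smallest family of pairs $(h,M)$, with $h\in\mathbb R^n$ and $M$ a subspace of $\mathbb R^d$, that contains $(0,\{0\})$, all $(h,\mathbb R^d)$ and all $(h_e,N_e)$, and is closed under the steps
$$\begin{aligned}
\text{series:}&\quad (h,M),\ (h',M')\ \longmapsto\ (\alpha h+\beta h',\,M+M'),\qquad\alpha,\beta\in\mathbb R,\\
\text{parallel:}&\quad (h,M),\ (h,M')\ \longmapsto\ (h,\,M\cap M').
\end{aligned}$$
A vector $h$ is *locked* if $(h,\{0\})$ is a nested path.

The locked vectors form a subspace. In a nested path, one may rescale $h$ or add a locked vector to it without changing $M$.

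**Lemma 3.4.** *(a) If $(h,M)$ is a nested path, then $Xh\in M$ for all $X\in\mathbf{null}(L)$.*

*(b) Let $F_\sigma$ be an NBS. Each path $P$ from $i$ to $j$ gives a nested path $(g_i-\pi(P)g_j,\mathbf{null}(P))$. For $i,j\in K_l$, the vector $g_i-g_j$ is locked and $(g_i,U_l)$ is a nested path.*

*Proof.* Part (a) follows from (2) by induction. The first claim of (b) is a telescoping sum. Definite edges lie outside $F_\sigma$, so a definite path locks $g_i-g_j$. Hence, for $e\in F_\sigma$ inside $K_l$, the vector $h_e$ differs from $\pm2g_i$ by a locked vector. Parallel steps then give $(g_i,U_l)$. ∎

**Condition (L).** There is a bipartition $\sigma$ with $W_\sigma\ne\{0\}$ such that all vectors $g_i-g_j$ are locked.

Call two weightings of $\Sigma$ *indistinguishable* if every expression formed from the $N_e$ by sums, intersections and orthogonal complements has the same dimension in both.

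**Theorem 3.5.** *Let $T$ be a forest of the signed graph $\Sigma$.*

1. *For every weighting, Condition (L) implies bipartite consensus.*
2. *Suppose the skeleton of $(\Sigma,T)$ is series-parallel. For every $d$ and every weighting definite on $T$, bipartite consensus holds if and only if (L) holds. This can be decided, and $\sigma$ found, with $O(|\mathcal E|)$ sums and intersections of subspaces of $\mathbb R^d$.*
3. *Suppose the skeleton is not series-parallel. For every $d\ge4$ there are two indistinguishable weightings, both definite on $T$, weakly connected and with a unique NBS, of which exactly one achieves bipartite consensus.*

All hypotheses of [9, Theorem 3.8] take the same truth value on indistinguishable weightings. By part 3, no condition with that property is exact on a larger class of skeletons than (L).

Condition (L) does not assume that the NBS is unique. This is a practical gain, since uniqueness is coNP-hard to verify (Claim A.2).

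### C. Continents Connected with Semidefinite Paths

We now specialize to the setting of [9]. A *route* is a path joining two different proper continents, with no inner agent in a proper continent. Theorem 3.8 of [9] assumes a unique NBS $F_\sigma$ and the following conditions.

- **(C1)** Any two proper continents $K_l,K_m$ joined by a route satisfy
$$(U_l+U_m)\cap\bigcap_{P\text{ even route from }K_l\text{ to }K_m}\mathbf{null}(P)=\{0\}.\tag{3}$$
- **(C2)** No two routes share an inner agent.
- **(C3)** Every route is independent.
- **(C4)** If a route $P$ from $K_l$ to $K_m$ meets $F_\sigma$, then $U_l\cap U_m$ and the $N_e$, $e\in P\setminus F_\sigma$, are independent.

We read (C2) as it is used in the proofs of [9]. There, (C1) asks that exactly one of the two parity classes give a trivial intersection. This is equivalent to (3), because the intersection for the odd class contains $W_\sigma$.

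**Corollary 3.6.** *Let $F_\sigma$ be an NBS of a network with at least one proper continent. Bipartite consensus is achieved if:*

- *(i) the pairs satisfying (3) form a connected graph on the proper continents;*
- *(ii) every agent outside the proper continents lies on some independent route;*
- *(iii) $\displaystyle\bigcap_lU_l\ \cap\bigcap_{P\text{ odd route}}\mathbf{null}(P)=W_\sigma$.*

*Conversely, if (i) and (C2) hold and every link lies on a route, then (ii) and (iii) are necessary.*

*Proof.* Fix $g=g_i$ for one agent $i$ of a proper continent. By Lemma 3.4 and (i), $g_j-g$ is locked for every $j$ in a proper continent. Each odd route $P$ then gives the nested path $(2g,\mathbf{null}(P))$, so (iii) gives $(g,W_\sigma)$.

Let $j$ be an inner agent of an independent route. Since $W_\sigma\ne\{0\}$, this route has at most one edge in $F_\sigma$. Split it at $j$ into $P_1$ and $P_2$, where $P_1$ avoids $F_\sigma$. Then $(g_j-g,\mathbf{null}(P_1))$ is a nested path, and so is $(g_j-g,\mathbf{null}(P_2))$. For odd $P_2$, the latter follows from $(g_j+g,\mathbf{null}(P_2))$ and $(g,W_\sigma)$, because $W_\sigma\subseteq\mathbf{null}(P_2)$. The two null spaces meet trivially, so $g_j-g$ is locked. Hence (L) holds.

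For the converse, assume bipartite consensus. Its bipartition is $\sigma$ by Lemma 2.3, and the hypotheses force inner agents of routes to have degree two. Fix the states at the ends $i,j$ of a route $P$. By telescoping, the inner states satisfying (2) on $P$ correspond bijectively to the decompositions
$$\sigma_ix_i-\pi(P)\sigma_jx_j=\sum_{e\in P}m_e,\qquad m_e\in N_e.$$
A dependent route would thus give a nonzero equilibrium vanishing on the proper continents. This proves (ii). If $v$ belongs to the left side of (iii), the states $x_i=\sigma_iv$ on the proper continents extend to an equilibrium, so $v\in W_\sigma$. The reverse inclusion always holds. ∎

### D. Continents Connected in an Arbitrary Topology

On other skeletons, consensus can fail through coincidences that sums and intersections do not detect. The next theorem shows that these coincidences are exceptional.

Fix $\Sigma$, a bipartition $\sigma$ with $F=F_\sigma$, and the continents with arbitrary weights inside them. Fix a target subspace $W\subseteq\bigcap_lU_l$ of dimension $k\ge1$. Let $\mathcal L$ be the set of links, and put $Z_e=W^\perp$ for $e\in F$ and $Z_e=\mathbb R^d$ otherwise. Prescribe ranks $1\le r_e\le\min(d-1,\dim Z_e)$ for the links.

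Link weights are *admissible* if $A_e=s_eB_eB_e^T$, where $B_e$ has $r_e$ linearly independent columns in $Z_e$. They are *successful* if $\mathbf{null}(L)=W\sigma^T$, that is, if bipartite consensus holds with limit space $W$. Every network achieving bipartite consensus is successful for its own $\sigma$, $W_\sigma$ and ranks.

View $J\subseteq\mathcal L$ as a multigraph whose nodes are all the continents. Let $c(J)$ be the number of components of $J\setminus F$. Call a component of $J$ *balanced* if each of its cycles has an even number of edges in $F$. Define
$$\delta(J)=k\big(c(J)-1\big)+\sum_{\substack{C\text{ balanced}\\ \text{component of }J}}\Big(\dim\bigcap_{l\in C}U_l-k\Big)-\sum_{e\in\mathcal L\setminus J}r_e .$$

**Theorem 3.7.** *All admissible weights satisfy*
$$\dim\mathbf{null}(L)\ \ge\ k+\max_{J\subseteq\mathcal L}\delta(J),\tag{4}$$
*with equality for almost all $(B_e)\in\prod_eZ_e^{r_e}$. Moreover, the following are equivalent.*

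1. *Some admissible weights are successful.*
2. *Almost all admissible weights are successful.*
3. *$\delta(J)\le0$ for all $J\subseteq\mathcal L$.*
4. *In any prescribed orthonormal basis containing a basis of $W$, there are successful admissible weights for which $|A_e|$ is diagonal with entries in $\{0,1\}$ on every link.*

*Statement 3 can be decided, and the weights in statement 4 found, with polynomially many rank computations.*

**Corollary 3.8.** *Let $u=\max_l\dim U_l$. Suppose every division of the continents into two nonempty groups is crossed by links outside $F$ of total rank at least $2u$. Then almost all admissible weights are successful if and only if*
$$\sum_{e\in\mathcal L\cap F}r_e\ \ge\ \dim\bigcap_lU_l-k.\tag{5}$$
*The bound $2u$ cannot be lowered to $2u-1$.*

*Proof.* Inequality (5) says $\delta(\mathcal L\setminus F)\le0$, so it is necessary. Assume it, and let $c=c(J)$.

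If $c\ge2$, the links outside $F$ that join different components of $J\setminus F$ have total rank at least $uc$, and none is in $J$. Since $J$ has at most $c$ components, $\delta(J)\le k(c-1)+(u-k)c-uc<0$. If $c=1$ and $J$ meets $F$, then $J$ is connected and unbalanced, so $\delta(J)\le0$. If $c=1$ and $J$ avoids $F$, then (5) gives $\delta(J)\le0$.

For sharpness take $u=k=d\ge2$ and positive rank-one weights on the $(2d-1)$-dimensional hypercube. This graph is $(2d-1)$-edge-connected, yet $\delta(\emptyset)=n/2-d>0$. ∎

## 4. Numerical Examples

All three examples have $d=3$ and can be checked by hand. A weight is specified by its sign and null space.

**Example 4.1 (Condition (C4) is not enough).** Take the continents $\{1,2,3\}$ and $\{4,5,6\}$, with $A_{12}=A_{13}=A_{45}=A_{46}=I$, and a further agent $7$. Let $U=\operatorname{span}\{(1,1,0),(0,0,1)\}$. The remaining edges are:

| Edge | Sign | Null space |
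|---|---|---|
| $23$, $56$ | $-$ | $U$ |
| $25$ | $+$ | $\operatorname{span}\{(1,0,0)\}$ |
| $17$ | $+$ | $\operatorname{span}\{(0,1,0)\}$ |
| $47$ | $-$ | $\operatorname{span}\{(1,0,0),(0,0,1)\}$ |

An NBS avoids the definite edges, so it contains $23$ and $56$. It therefore avoids $25$ and $17$, whose null spaces meet $U$ trivially. Hence $\{23,56,47\}$ is the unique NBS, with $W_\sigma=\operatorname{span}\{(0,0,1)\}$.

The two routes are the edge $25$ and the path $1,7,4$. Conditions (C1)–(C4) hold, since $U\cap N_{25}=N_{17}\cap N_{47}=U\cap N_{17}=\{0\}$. Nevertheless,
$$x_1=\dots=x_6=(1,1,0),\qquad x_7=(1,-1,0)$$
satisfies (2), so bipartite consensus fails. Corollary 3.6 detects this, as the left side of (iii) equals $U$.

**Example 4.2 (Nesting is needed).** Join each pair of the agents $1,2,3$ by two paths of length two, with all signs positive. Each of the twelve edges has a null line spanned by some $p(t)=(1,t,t^2)$.

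| Pair | Values of $t$ on the two paths | Intersection of the two path null spaces |
|---|---|---|
| $1,2$ | $\{1,-1\}$, $\{2,-2\}$ | $\ell_1=\operatorname{span}\{(0,1,0)\}$ |
| $2,3$ | $\{0,7\}$, $\{3,4\}$ | $\ell_2=\operatorname{span}\{(0,1,7)\}$ |
| $3,1$ | $\{5,6\}$, $\{-5,-6\}$ | $\ell_3=\operatorname{span}\{(1,0,-30)\}$ |

The three lines are independent. Thus $\ell_1\cap(\ell_2+\ell_3)=\{0\}$ locks $\varepsilon_1-\varepsilon_2$, and $\varepsilon_2-\varepsilon_3$ is locked likewise. Each middle agent is then locked to these by its two distinct null lines. So (L) holds and the network reaches consensus, although it has no definite edge.

**Example 4.3 (A skeleton that is not series-parallel).** In Example 4.1, replace the path $1,7,4$ by a negative edge $14$. With $w=(0,0,1)$, set
$$N_{23}=\operatorname{span}\{(1,0,0),w\},\qquad N_{56}=\operatorname{span}\{(0,1,0),w\},$$
$$N_{25}=\operatorname{span}\{(1,-1,0)\},\qquad N_{14}=\operatorname{span}\{(1,\theta,0),w\}.$$
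The skeleton is $U_{2,4}$, and (C1) fails. For $W=\operatorname{span}\{w\}$, the values of $\delta$ on $\emptyset$, $\{25\}$, $\{14\}$ and $\mathcal L$ are $0,-1,-1,0$. Theorem 3.7 thus gives bipartite consensus for almost all link weights of these ranks.

In the displayed family, the equilibria take the values $(a,0,b)$ and $(0,a,b)$ on the two continents, subject to $a(\theta-1)=0$. Only $\theta=1$ fails.

**Remark 4.4 (Comparison with earlier results).** Every subspace produced by the path tests of [4], [7], [11], [12], with the null space of a path understood as a sum, comes from a nested path. In Example 4.2 any three of the vectors $p(t)$ are independent, so every path with three or more edges has null space $\mathbb R^3$. Consequently, intersecting all path null spaces identifies no pair of agents, and the refinement of [12] changes no edge. There is also no cycle with independent null spaces to start an ear decomposition as in [10].

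Theorem 3.7 is related to rigidity theory. For $F=\emptyset$ it is essentially the count of Tay [17] and Whiteley [18]. Katoh and Tanigawa [19] allow nongeneric boundary constraints in the unsigned case, and these play the role of the $U_l$. Schulze and Tanigawa [20] treat generic signed constraints. Theorem 3.7 handles signs, arbitrary $U_l$ and a prescribed limit space together, using Lovász's idea of choosing generic vectors from subspaces [21]. The construction for Theorem 3.5(3) adapts the idea of special positions of frameworks [22].

## 5. Concluding Remarks

Sums and intersections of null spaces decide bipartite consensus in all dimensions exactly on series-parallel skeletons, and nested paths provide the test. On every topology, a rank inequality determines whether a prescribed bipartite consensus can be realized. When it can, both generic and diagonal link weights realize it. The impossibility result is proved for $d\ge4$, and the class admitting an exact test may be larger when $d\le3$.

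## Appendix

**Lemma A.1.** *Let $(q_a)_{a\in I}$ be vectors in a finite-dimensional real space $Q$ that represent a series-parallel matroid, and let $M_a\subseteq\mathbb R^d$ be subspaces. Call a linear map $X:Q\to\mathbb R^d$ a solution if $Xq_a\in M_a$ for all $a$, and put $Y_a=\{Xq_a:X\text{ a solution}\}$. Then all pairs $(q_a,Y_a)$ arise from the pairs $(q_a,M_a)$ and $(0,\{0\})$ by a total of $O(|I|)$ series and parallel steps.*

*Proof.* We induct on $|I|$, using Proposition 2.4. Nonzero rescaling of a vector changes neither the solutions nor the $Y_a$. Each case below passes to a minor with one element fewer, at the cost of a bounded number of steps.

*Case 1: $a$ is a loop.* Then $q_a=0$ and $Y_a=\{0\}$. Deleting $a$ leaves the solutions unchanged.

*Case 2: $a$ is a coloop.* Some linear functional $z$ equals $1$ on $q_a$ and vanishes on the other vectors. Adding the map $q\mapsto z(q)v$ to $X$ changes $Xq_a$ by an arbitrary $v$ and fixes the other values. So $Y_a=M_a$, and deleting $a$ preserves the other $Y_b$.

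*Case 3: $\{a,b\}$ is a circuit.* Rescale so that $q_a=q_b$, and replace the two pairs by $(q_a,M_a\cap M_b)$. The solutions are unchanged, and $Y_a=Y_b$.

*Case 4: $\{a,b\}$ is a cocircuit.* After rescaling, some functional $z$ has $z(q_a)=1$ and $z(q_b)=-1$, and vanishes on the other vectors. Replace the two pairs by
$$(q_c,M_c)=(q_a+q_b,\ M_a+M_b).$$
The map $q\mapsto q+z(q)q_b$ has kernel $\operatorname{span}\{q_b\}$, sends $q_a$ to $q_c$ and fixes the other vectors. So the new matroid is the contraction by $b$.

Every old solution is a new one. Conversely, let $X'$ be a new solution and take any decomposition $X'q_c=m_a+m_b$ with $m_a\in M_a$ and $m_b\in M_b$. Then
$$Xq=X'q+z(q)\,(m_a-X'q_a)$$
defines an old solution with $Xq_a=m_a$ and $Xq_b=m_b$, which agrees with $X'$ on the other vectors. Hence the other subspaces $Y$ are preserved, and
$$Y_a=M_a\cap(Y_c+M_b),\qquad Y_b=M_b\cap(Y_c+M_a).$$
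Since $q_a=q_c-q_b$ and $q_b=q_c-q_a$, each formula is one series step followed by one parallel step. ∎

### Proof of Theorem 3.5

*Part 1.* By Lemma 3.4(a), every equilibrium satisfies $\sigma_ix_i=\sigma_jx_j$ for all $i,j$. Also $\{0\}\ne W_\sigma\sigma^T\subseteq\mathbf{null}(L)$. Lemma 2.3 applies.

*Part 2.* Equilibria vanish on $H_T$. They are therefore the solutions in Lemma A.1 for $Q=\mathbb R^n/H_T$ and the pairs $(h_e+H_T,N_e)$, $e\notin T$. All vectors of $H_T$ are locked, so each step in $Q$ lifts to $\mathbb R^n$ for any choice of representatives. Thus, with
$$Y_e=\{Xh_e:X\in\mathbf{null}(L)\},$$
every $(h_e,Y_e)$ is a nested path, and all $Y_e$ are obtained in $O(|\mathcal E|)$ operations.

Now apply the following test: the edges with $Y_e=\{0\}$ must contain a spanning tree, and the bipartition $\sigma$ induced by any one such tree must have $W_\sigma\ne\{0\}$. If the test is passed, the locked vectors include $\sigma^\perp$, so (L) holds.

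Conversely, assume bipartite consensus with bipartition $\sigma$. By Lemma 2.3, the edges with $Y_e=\{0\}$ are exactly those outside $F_\sigma$, and they contain a spanning tree. Any such tree induces $\sigma$, so the test is passed.

*Part 3.* The skeleton has a minor $U_{2,4}$ or $M(K_4)$, of rank $\rho\in\{2,3\}$, on a set $R$ of $2\rho$ edges. Every minor arises by contracting an independent set and deleting a coindependent set [13]. So there is a partition $\mathcal E=C\cup D\cup R$, with $T\subseteq C$ and $(h_e)_{e\in C}$ independent, such that the images $q_e$ of the $h_e$, $e\in R$, represent the minor and span
$$Q=H/\operatorname{span}\{h_e:e\in C\},\qquad H=\operatorname{span}\{h_e:e\in\mathcal E\}.$$
In particular $|C|=\dim H-\rho\le n-2$. In both possible minors, any two elements are independent and $R$ is the disjoint union of two bases. We use these facts to build two families of lines in $\mathbb R^2$.

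For the first family, choose a linear map $\varphi:Q\to\mathbb R^2$ such that no two of the $\varphi(q_e)$ are parallel or orthogonal. This is possible because each pair excludes only the zero set of a nonzero polynomial in $\varphi$. Put $\ell_e=\operatorname{span}\{\varphi(q_e)\}$.

For the second family, take $a_e\in\mathbb R^2$ and consider the square linear system
$$a_e^T\psi(q_e)=0,\qquad e\in R,\tag{6}$$
in an unknown linear map $\psi:Q\to\mathbb R^2$. Its determinant is a polynomial in $(a_e)$. It is nonzero when $a_e=(1,0)$ on one basis and $a_e=(0,1)$ on the other. We can therefore choose the $a_e$, no two parallel or orthogonal, so that (6) forces $\psi=0$. Put $\ell'_e=a_e^\perp$.

Extend $T$ to a spanning tree, and let $\sigma$ be the induced bipartition. In $\mathbb R^d=\mathbb R^2\oplus\mathbb R\oplus\mathbb R^{d-3}$, define $N_e=N_e^{(1)}\oplus N_e^{(2)}\oplus\{0\}$ by
$$N^{(1)}_e=\begin{cases}\{0\},&e\in C,\\ \mathbb R^2,&e\in D,\\ \ell_e,&e\in R,\end{cases}\qquad N^{(2)}_e=\begin{cases}\mathbb R,&e\in F_\sigma,\\ \{0\},&e\notin F_\sigma.\end{cases}$$
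Let $|A_e|$ be the orthogonal projection onto $N_e^\perp$, which is nonzero since $d\ge4$. Define a second weighting with $\ell'_e$ in place of $\ell_e$. Both are definite on $T$. Their definite edges lie in $C$, so both are weakly connected.

Sums, intersections and complements act blockwise. In the first block they produce only $\{0\}$, $\mathbb R^2$ and the $4\rho$ distinct lines $\ell_e,\ell_e^\perp$. The correspondence $\ell_e\mapsto\ell'_e$, $\ell_e^\perp\mapsto(\ell'_e)^\perp$ preserves the three operations and dimension. Hence the weightings are indistinguishable.

For the first weighting, compose $\varphi$ with the quotient map $H\to Q$ and extend linearly to $\mathbb R^n$. Use the result as the first two rows of $X$, with the other rows zero. This $X$ satisfies (2) and has rank two, so bipartite consensus fails.

For the second weighting, let $X$ be an equilibrium. Its first two rows induce a solution of (6), so they vanish on $H$. The remaining rows vanish on the vectors $h_e$ of the spanning tree. Thus $X$ vanishes on $\sigma^\perp$, that is, $X\in\mathbb R^d\sigma^T$. Since $W_\sigma$ contains the third coordinate axis, bipartite consensus holds.

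By Lemma 2.3 the second weighting has a unique NBS. So does the first, because $\dim W_\tau$ is the same in both for every bipartition $\tau$. ∎

### Proof of Theorem 3.7

The constraints (2) inside $K_l$ say exactly that $\sigma_ix_i$ takes a common value $y_l\in U_l$ on $K_l$. Put $\mathcal Y=\bigoplus_lU_l$. For a link $e$ from $K_l$ to $K_m$ and $b\in Z_e$, define on $\mathcal Y$ the functional
$$f_{e,b}(y)=b^T(y_l-\pi_ey_m).$$
Then $\mathbf{null}(L)$ is isomorphic to the common kernel of the $f_{e,b}$, where $e\in\mathcal L$ and $b$ runs over the columns of $B_e$.

*Step 1: the lower bound.* Let $\mathcal Y(J)$ be the common kernel of the $f_{e,b}$ over all $e\in J$ and all $b\in Z_e$. Its defining conditions are $y_l=y_m$ on $J\setminus F$, and $y_l+y_m\in W$ on $J\cap F$.

Since $W\subseteq U_l$, we may write $y_l=w_l+v_l$ with $w_l\in W$ and $v_l\in U_l\cap W^\perp$. The conditions then separate. The $w_l$ must be constant on each component of $J\setminus F$, which leaves $k\,c(J)$ dimensions. The $v_l$ must satisfy $v_l=\pi_ev_m$ on $J$. They therefore vanish on unbalanced components. On a balanced component $C$ they are determined by one free vector of $W^\perp\cap\bigcap_{l\in C}U_l$. Hence
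$$\dim\mathcal Y(J)-\sum_{e\in\mathcal L\setminus J}r_e=k+\delta(J).\tag{7}$$
Vectors of $\mathcal Y(J)$ satisfy the constraints of the links in $J$, and each remaining link imposes $r_e$ equations. This proves (4).

*Step 2: attaining the bound.* Fix an orthonormal basis $\mathcal B$ containing a basis of $W$, so that $\mathcal B\cap Z_e$ is a basis of $Z_e$. Let $\Omega_e=\{e\}\times(\mathcal B\cap Z_e)$ and $\Omega=\bigcup_{e\in\mathcal L}\Omega_e$. On $\Omega$, consider the linear matroid of the functionals $f_{e,b}$, with rank function $\rho_1$, and the partition matroid with
$$\rho_2(S)=\sum_e\min(r_e,|S\cap\Omega_e|).$$

The minimum in Proposition 2.5 is attained at a union of whole classes $\Omega_e$. Indeed, if $|\Omega_e\setminus S|\ge r_e$, removing $\Omega_e$ from $S$ leaves $\rho_2(\Omega\setminus S)$ unchanged and does not raise $\rho_1(S)$. Otherwise, adding $\Omega_e$ to $S$ lowers $\rho_2(\Omega\setminus S)$ by $|\Omega_e\setminus S|$ and raises $\rho_1(S)$ by at most that much.

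By (7), a largest common independent set therefore has size
$$\mu=\min_J\Big(\dim\mathcal Y-\dim\mathcal Y(J)+\sum_{e\in\mathcal L\setminus J}r_e\Big)=\dim\mathcal Y-k-\max_J\delta(J).$$
Enlarge such a set until it has exactly $r_e$ elements in each $\Omega_e$, and take the selected basis vectors as the columns of $B_e$. These weights are admissible, and each link matrix $|A_e|$ is diagonal in $\mathcal B$ with entries in $\{0,1\}$. They impose at least $\mu$ independent equations on $\mathcal Y$, so equality holds in (4).

*Step 3: conclusion.* Some $\mu\times\mu$ minor of the coefficient matrix is nonzero at these weights. It is a polynomial on $\prod_eZ_e^{r_e}$, so it is nonzero almost everywhere. Equality in (4) thus holds for almost all admissible weights.

Always $W\sigma^T\subseteq\mathbf{null}(L)$, so success means $\dim\mathbf{null}(L)=k$. Statement 1 therefore implies statement 3 by (4). Statement 3 implies statements 2 and 4 by the equality cases just proved, and each of these implies statement 1. The algorithm is that of Proposition 2.5: statement 3 holds exactly when $\mu=\dim\mathcal Y-k$. ∎

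**Claim A.2.** *With rational weights and $d$ part of the input, deciding whether the NBS is unique is coNP-hard.*

*Proof.* Given positive integers $c_1,\dots,c_m$, it is NP-complete to decide whether $\sum_t\eta_tc_t=0$ for some $\eta\in\{\pm1\}^m$ [23]. Use coordinates $(v_0,\dots,v_m,w)$ on $\mathbb R^{m+2}$. Take $m+1$ triangles sharing one agent, each with exactly one negative edge.

Triangle $0$ has two definite edges and one edge with null space $\{\sum_{t\ge1} c_tv_t=0\}$. Triangle $t\ge1$ has one definite edge and two edges with null spaces
$$N_t^{+}=\{v_t=v_0\},\qquad N_t^{-}=\{v_t=-v_0,\ w=0\}.$$

The sets $F_\sigma$ are exactly those meeting every triangle in an odd number of edges. Those avoiding the definite edges thus correspond to the choices $\eta\in\{\pm1\}^m$. The all-plus choice is an NBS, since its null space contains the $w$-axis. Any other choice forces $w=0$ and $v_t=\eta_tv_0$, so it is an NBS exactly when $\sum_t\eta_tc_t=0$. The NBS is therefore unique if and only if no such $\eta$ exists. ∎
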